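\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\true}{u^{\dag}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{{\rm HS}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Minimax Optimality Of Ensemble Kalman Filters\\For Statistical Nonlinear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ensemble Kalman filters, applied to an artificial dynamical system, are a standard derivative-free tool for nonlinear inverse problems. Optimal statistical error estimates for them have so far been confined to linear problems. We prove such estimates for nonlinear, infinite-dimensional, mildly ill-posed problems in white noise. We treat the square root filter and the filter with perturbed observations, for repeated measurements and for a single measurement. The ensemble is finite and random, and no inflation, localization or resampling is used.

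Started in a neighbourhood of the truth that does not shrink with the noise, both filters attain the minimax rate under a link condition. The square root filter needs an ensemble only proportional to the number of resolvable modes, and its number of forward solves is then optimal among derivative-free methods up to a logarithm. For smooth functionals the ensemble mean is asymptotically normal and efficient, and the ensemble spread gives asymptotically exact confidence intervals. The hypotheses are verified for groundwater flow and for the Schr\"odinger equation.
\end{abstract}

\section{Introduction}\label{se_Intro}

In reservoir engineering and hydrology the forward model is often a simulator that can be run but not differentiated. Ensemble Kalman methods are popular there because they replace derivatives by empirical covariances \cite{ER2013,ILS2013,I2016}. The basic question about them is whether they recover the unknown field as accurately as the data permit, and with how many ensemble members.

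Consider the inverse problem
\begin{equation}\label{eq:base}
y=G(\true)+\gamma\eta,
\end{equation}
where $G$ is a nonlinear map between separable Hilbert spaces $X$ and $Y$, and $\eta$ is Gaussian white noise on $Y$. Following Iglesias, Lin, Lu and Stuart \cite{ILLS}, we distinguish {\bf Data Model $1$}, in which independent measurements $y_1,y_2,\dots$ are available, from {\bf Data Model $2$}, in which one measurement $y_n\equiv y$ is used repeatedly. In both cases a filter is applied to the artificial dynamics
\begin{equation}\label{eq:dynamic}
u_n=u_{n-1},\qquad y_n=G(u_n)+\text{noise}.
\end{equation}
For linear $G$, diagonal in the eigenbasis of the prior, it is shown in \cite{ILLS} that a suitably tuned exact Kalman filter attains the minimax rate. That study was motivated by ensemble filters for nonlinear $G$. Here we prove that the same tuning gives the minimax rate in that case.

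The linear theory has since been extended to continuous time \cite{LNW}, to iterate averaging \cite{JS}, and to finite ensembles and stopping rules \cite{PS,T}. The lack of a nonlinear counterpart is noted in \cite{PS} and, recently, in \cite{M2026}. For nonlinear $G$, versions of the ensemble method with inflation or added regularization converge as optimizers in a fixed finite-dimensional space \cite{CT,W2022}. The filter approximates the Bayesian solution for nearly linear models \cite{CCHMSV}, but not in general \cite{ESS}. None of these results gives a rate of recovery of $\true$ for a nonlinear ill-posed problem. Such rates are known for methods that need more than forward solves: Gauss--Newton iterations, which use $G'$ and its adjoint \cite{BHM,CILW}, global minimizers of Tikhonov functionals \cite{NGW}, and estimators built from the differential operator itself \cite{W2026}.

There are three difficulties. The filter never revisits a linearization, so errors made in the first steps, which are far above the final noise level, remain in its covariance. An ensemble comparable in size to the number of resolvable modes does not approximate the prior covariance on those modes with small relative error, so the mean-field limit is not available. Finally, the nonlinear error depends on the individual particles and not only on their first two moments. Our approach is to write the error of the mean, and the deviation of every particle, as a fixed vector plus a linear combination of the current ensemble anomalies. The coefficients obey an exact recursion whose linear part is a contraction, or nearly so, and whose nonlinear forcing is summable in time.

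Section \ref{se_Filters} defines the filters, and Section \ref{se_Assumptions} gives the assumptions and the error recursion. Section \ref{se_Rates} contains the main result, Theorem \ref{thm_rate}, and the lower bounds. Section \ref{se_UQ} treats uncertainty quantification and Section \ref{se_PDE} treats elliptic examples. Proofs not given in the text are in the Appendix.

\section{Ensemble Filters For The Artificial Dynamics}\label{se_Filters}

\subsection{Filter Definitions}

Fix a covariance operator $\Sigma_0$, an initial mean $m_0$, a spread $\sigma>0$ and step sizes $h_1,\dots,h_N>0$. A bar denotes an average over $j=1,\dots,J$. The initial ensemble is
\[
u_0^j=m_0+\sigma(\xi_0^j-\bar\xi_0),\qquad \xi_0^1,\dots,\xi_0^J\ \text{i.i.d. }\N(0,\Sigma_0).
\]
Let $m_n=\bar u_n$ and $G_n^j=G(u^j_{n-1})$, and let $\{f_j\}$ be the standard basis of $\R^J$. The normalized anomaly operators $Z_n:\R^J\to X$ and $B_n:\R^J\to Y$ are
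\[
Z_nf_j=\frac{u_n^j-m_n}{\sigma\sqrt{J-1}},\qquad
B_nf_j=\frac{G_n^j-\bar G_n}{\sigma\sqrt{J-1}} .
\]
Step $n$ uses the observational covariance $(\sigma^2/h_n)I$. The Kalman gain formed from the empirical covariances is therefore
\[
K_n=h_nZ_{n-1}B_n^*(I+h_nB_nB_n^*)^{-1}=h_nZ_{n-1}S_n^2B_n^*,
\]
where $S_n:=(I+h_nB_n^*B_n)^{-1/2}$. The {\em square root filter} \cite{BEM,HKS} is
\begin{equation}\tag{SR}
m_n=m_{n-1}+K_n(y_n-\bar G_n),\qquad Z_n=Z_{n-1}S_n .
\end{equation}
The {\em filter with perturbed observations} is
\begin{equation}\tag{PO}
u_n^j=u_{n-1}^j+K_n\bigl(y_n+\sigma h_n^{-1/2}\xi_n^j-G_n^j\bigr),
\end{equation}
where the $\xi_n^j$, $n\ge1$, are white noises on $Y$. All the $\xi_n^j$, $n\geq0$, are independent of each other and of the data. Under Data Model $2$, (PO) is the method of \cite{ILS2013} when the steps are constant, and it has the form of the method of \cite{ER2013} when they vary. Both filters cost $JN$ evaluations of $G$.

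\subsection{The Small Noise Regime}

Let $s$ be the smoothness of $\true$ and $p$ the degree of ill-posedness, as specified in the next section. Let $\eps$ be the noise level of the whole data set, and put
\begin{equation}\label{eq:kT}
k=\bigl\lceil \eps^{-\frac{2}{1+2s+2p}}\bigr\rceil,\qquad T=\frac1{k\eps^2}.
\end{equation}
Thus $k$ is the number of resolvable modes, $T\le k^{2s+2p}$ and $T\asymp k^{2s+2p}$. With $t_n=h_1+\dots+h_n$ and $\tau_n=\max\{1,t_n\}$, we require
\begin{equation}\label{eq:steps}
h_n\le\tau_{n-1},\qquad t_N=T .
\end{equation}
The steps may be arbitrarily small. They may also double, in which case $N=O(\log k)$. With independent white noises $\eta,\eta_n$, the data are
\begin{align*}
y_n&=G(\true)+(kh_n)^{-1/2}\eta_n &&\text{(Data Model $1$)},\\
y_n&=G(\true)+\eps\eta &&\text{(Data Model $2$)}.
\end{align*}
In both cases $\hat y:=T^{-1}\sum_nh_ny_n=G(\true)+\eps\hat\eta$ for a white noise $\hat\eta$.

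For $N$ independent copies of \eqref{eq:base}, take $\eps=\gamma/\sqrt N$, $\alpha=\gamma^2k$, $h_n=1/\alpha$ and $\sigma^2=1/k$. The filter then uses the true noise covariance $\gamma^2I$ and the prior covariance $\frac{\gamma^2}{\alpha}\Sigma_0$, with $\alpha\asymp N^{1/(1+2s+2p)}$. This is the tuning of \cite[Theorem 2]{ILLS} for a truth in the Cameron--Martin space. Larger steps correspond to averaging the measurements in batches. Under Data Model $2$, the choice $\sigma=\eps=\gamma$ with unit steps is the tuning of \cite[Theorem 4]{ILLS}.

\section{Assumptions and General Properties of the Filters}\label{se_Assumptions}

\subsection{Assumptions}

Let $\{e_i\}$ be an orthonormal basis of $X$, and let $X_t$ be the Hilbert scale with norms $\|x\|_t^2=\sum_i i^{2t}\langle x,e_i\rangle^2$. For real $l\ge1$, $P_l$ is the projection onto the modes $i\le l$, and $Q_l=I-P_l$. We write $\|\cdot\|$ for the norms of $X$ and $Y$ and for operator norms, and $|\cdot|$ for the Euclidean norm.

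\begin{assumption}\label{assp_main}
Let $p,r\ge0$, $r+p>\frac12$, $s>r+\frac12$, $0<\mu\le1$, $R>0$ and $L\ge1$.
\begin{description}
\item[(i)] $G$ is Fr\'echet differentiable on $U=\{u\in X_r:\|u\|_r<R+1\}$, and for $u,v\in U$ and $x\in X_r$,
\[
\|G'(u)x\|\le L\|x\|_{-p},\qquad \|(G'(u)-G'(v))x\|\le L\|u-v\|_r\|x\|_{-p}.
\]
\item[(ii)] $\|\true\|_s\le R$, and $A:=G'(\true)$ satisfies $\|x\|_{-p}\le L\|Ax\|^\mu\|x\|_s^{1-\mu}$ on $X_s$.
\item[(iii)] The exponent $\theta:=\mu\,\dfrac{2s+p-r-\frac12}{s+p}-1$ is positive.
\item[(iv)] $\Sigma_0e_i=\lambda_ie_i$ with $L^{-1}i^{-2s}\le\lambda_i\le Li^{-2s}$.
\end{description}
\end{assumption}

For $\mu=1$, items (i) and (ii) give the {\em link condition} $\|Ax\|\asymp\|x\|_{-p}$. Item (iii) then reduces to $s>r+\frac12$, which says only that prior draws belong to $X_r$. The case $\mu<1$ allows for degenerate problems. We always have $\theta<1$ and $\mu>\frac12$. The constants $L$ and $R$ need not be small, and $A^*A$ need not commute with $\Sigma_0$.

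\begin{assumption}\label{assp_ens}
Conditions \eqref{eq:kT} and \eqref{eq:steps} hold, $\sigma\le k^{-1/2}$ and $J\le e^{\sqrt k}$. In addition:
\begin{description}
\item[(SR)] $J\ge8k$;
\item[(PO)] $J\ge C_0kN^2$ for a large absolute constant $C_0$, and the initial draws $\xi_0^j$ are replaced by their Karhunen--Lo\`eve truncations $P_k\xi_0^j$.
\end{description}
\end{assumption}

Unless stated otherwise, $C$ and the constants implied by $\lesssim$ depend only on $p,r,s,\mu,R,L$. The iteration is halted if a particle leaves $U$, and we then set $B_n=0$ for the remaining steps. Under Data Model $2$ the particles depend on $\eta$, so we use the continuous versions of the Gaussian processes $\langle\eta,G(u)\rangle$ and $\langle\eta,Ax\rangle$. These exist by Dudley's theorem, because $r+p>\frac12$.

\subsection{Filter Properties}

Put $\omega=\sigma\sqrt k\le1$ and define
\[
z_n^0=m_n-\true,\qquad z_n^j=\frac{u_n^j-m_n}{\omega}=\sqrt{\frac{J-1}{k}}\,Z_nf_j\quad(1\le j\le J).
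\]
The remainder $\Rem(z)=G(\true+z)-G(\true)-Az$ satisfies
\begin{equation}\label{eq:rem}
\|\Rem(z)-\Rem(z')\|\le L\max\{\|z\|_r,\|z'\|_r\}\,\|z-z'\|_{-p}
\end{equation}
on the open unit ball of $X_r$. Let $F(z,x)=\omega^{-1}(\Rem(z+\omega x)-\Rem(z))$ and $F_n^j=F(z^0_{n-1},z^j_{n-1})$. The nonlinearity enters through
\[
g_n^0=\frac1J\sum_{j=1}^J\Rem(z^0_{n-1}+\omega z^j_{n-1}),\qquad g_n^j=F_n^j-\bar F_n\quad(j\ge1),
\]
and through the operator $E_n:=B_n-AZ_{n-1}$, whose columns are
\begin{equation}\label{eq:E}
E_nf_j=\sqrt{k/(J-1)}\;g_n^j .
\end{equation}
The first lemma lets us treat the two filters together.

\begin{lem}[Perturbed observations]\label{lemma_PO}
Let Assumption \ref{assp_ens} hold. With probability at least $1-Ce^{-\sqrt k}$, the filter {\rm(PO)} satisfies
\begin{equation}\label{eq:ZSO}
Z_n=Z_{n-1}S_nO_n,\qquad 1\le n\le N,
\end{equation}
where $O_n$ is a $J\times J$ matrix, determined by the first $n$ steps, with singular values in $[e^{-\kappa},e^{\kappa}]$. Here $\kappa=C\sqrt{k/J}$ with $C$ absolute.
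\end{lem}

We choose $C_0\ge8$ so that $N\kappa\le\frac14$, and we set $O_n=I$ whenever the construction of the lemma fails. For (SR), \eqref{eq:ZSO} holds with $O_n=I$ and $\kappa=0$. The rest of this section assumes \eqref{eq:ZSO}. In particular $Z_n=Z_0U_n$ with $\|U_n\|\le2$.

{\em Collapse of the ensemble.} Given $a_n\in\R^J$, define $a_{i-1}=S_iO_ia_i$ for $i\le n$. Then
\[
AZ_na_n=B_ia_{i-1}-E_ia_{i-1},\qquad |O_ia_i|^2=|a_{i-1}|^2+h_i\|B_ia_{i-1}\|^2 .
\]
By the second identity, each $|a_{i}|^2$ and the sum $\sum_{i\le n}h_i\|B_ia_{i-1}\|^2$ are at most $e^{2N\kappa}|a_n|^2$. Minkowski's inequality applied to the first identity gives, for $0\le n'<n$,
\begin{equation}\label{eq:collapse}
(t_n-t_{n'})^{1/2}\|AZ_n\|\le e^{N\kappa}\Bigl(1+\Bigl(\sum_{n'<i\le n}h_i\|E_i\|^2\Bigr)^{1/2}\Bigr).
\end{equation}

{\em Error recursion.} For (SR) put $\zeta_n^0=y_n-G(\true)$, and $\zeta_n^j=0$ for $j\ge1$. For (PO) put
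\[
\zeta_n^0=y_n-G(\true)+\omega(kh_n)^{-1/2}\bar\xi_n,\qquad \zeta_n^j=(kh_n)^{-1/2}(\xi_n^j-\bar\xi_n).
\]
Fix $j\in\{0,\dots,J\}$ and {\em any} splitting $z_0^j=\rho+Z_0w_0$ with $\rho\in X_r$. We construct $w_n\in\R^J$ such that
\begin{equation}\label{eq:split}
z_n^j=\rho+Z_nw_n\quad\text{for all }n,
\end{equation}
with the same $\rho$. Given $w_{n-1}$, let
\[
d_n=A\rho+g_n^j-E_nw_{n-1},\qquad\text{so that}\qquad Az^j_{n-1}+g_n^j=B_nw_{n-1}+d_n .
\]
For $j=0$, and for every $j$ in the case of (PO), the filter reads
\[
z_n^j=z_{n-1}^j+K_n(\zeta_n^j-B_nw_{n-1}-d_n).
\]
Since $I-h_nS_n^2B_n^*B_n=S_n^2$, we obtain \eqref{eq:split} with
\begin{equation}\label{eq:w}
w_n=O_n^{-1}S_n\bigl(w_{n-1}+h_nB_n^*(\zeta_n^j-d_n)\bigr).
\end{equation}
For (SR) and $j\ge1$, let $f=\sqrt{(J-1)/k}\,f_j$. Then $z_n^j=z_{n-1}^j+Z_{n-1}(S_n-I)f$ and $B_n(f-w_{n-1})=d_n$. So \eqref{eq:split} holds with
\[
w_n=w_{n-1}+(S_n^{-1}-I)(w_{n-1}-f)=w_{n-1}-h_n(I+S_n^{-1})^{-1}B_n^*d_n .
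\]
For any sequence $\zeta$ define $M_0[\zeta]=0$ and $M_n[\zeta]=O_n^{-1}S_n(M_{n-1}[\zeta]+h_nB_n^*\zeta_n)$. Because $0<S_n\le I$, in every case
\begin{equation}\label{eq:wbound}
|w_n|\le2|w_0|+|M_n[\zeta^j]|+2\sum_{i\le n}h_i\|B_i\|\,\|d_i\| .
\end{equation}

Finally, $\tau_i\le2\tau_{i-1}$ by \eqref{eq:steps}, so comparison with an integral gives
\begin{equation}\label{eq:sums}
\sum_{i\le n}h_i\tau_{i-1}^{-a}\le C_a\tau_n^{1-a}\ \ (0\le a<1),\qquad
\sum_{i>n}h_i\tau_{i-1}^{-a}\le C_a\tau_n^{1-a}\ \ (a>1).
\end{equation}

\section{Asymptotic Analysis of the Error}\label{se_Rates}

\subsection{Main Results}

\begin{thm}\label{thm_rate}
Let Assumptions \ref{assp_main} and \ref{assp_ens} hold, for either filter and either data model. There are $\delta,\eps_0,C>0$, depending only on $p,r,s,\mu,R,L$, with the following property. If
\[
\|m_0\|_s\le R,\qquad\|m_0-\true\|_r\le\delta,\qquad\eps\le\eps_0,
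\]
then, with probability at least $1-Ce^{-\sqrt k}$, no particle leaves $U$ and
\[
\|G(m_N)-G(\true)\|\le Ck^{-(s+p)},\qquad\|m_N-\true\|_t\le Ck^{-\mu(s-t)}\quad(-p\le t\le r).
\]
On the same event these bounds hold for every particle $u_N^j$. In particular, under the link condition $\mu=1$,
\begin{equation}\label{eq:rate}
\|m_N-\true\|\le C\eps^{\frac{2s}{1+2s+2p}} .
\end{equation}
\end{thm}

The next proposition shows that the rate \eqref{eq:rate} cannot be improved, and that the cost cannot be improved by more than a logarithm. Part (a) is standard.

\begin{proposition}\label{prop_lower}
{\rm(a)} Let Assumption \ref{assp_main} (i) hold, $\|m_0\|_s<R$ and $\delta>0$. There is $c>0$ such that, for small $\eps$, every estimator $\hat u$ satisfies $\mathbb P(\|\hat u-\true\|\ge ck^{-s})\ge\frac12$ for some $\true$ with $\|\true\|_s\le R$ and $\|\true-m_0\|_r\le\delta$.

{\rm(b)} Consider any randomized method that receives the exact data $G(\true)$ and evaluates $G$ at $q\geq1$ adaptively chosen points. There are a linear map $G:X\to X$ with $\|Gx\|=\|x\|_{-p}$, and a $\true$ with $\|\true\|_s\le R$ and $\|\true\|_r\le Rq^{r-s}$, for which the error is at least $cRq^{-s}$ with probability at least $\frac14$. Here $c=c(s,p)>0$.
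\end{proposition}

\begin{remark}
(i) For $N$ independent measurements, \eqref{eq:rate} gives the squared error $N^{-2s/(1+2s+2p)}$. This is the rate obtained in \cite{ILLS,KVZ} for exact Gaussian conditioning in the linear diagonal case.

(ii) With $J=8k$ and doubling steps, (SR) reaches the accuracy $k^{-s}$ with $O(k\log k)$ forward solves. By part (b), every derivative-free method needs a multiple of $k$. With the same steps (PO) needs $O(k\log^2k)$ particles.

(iii) Because $\delta$ is independent of $\eps$, an initial mean can be found by a finite search, as is done for Landweber iteration in \cite{AS}. Suppose that $G$ is injective on $\mathcal B=\{\|u\|_s\le R\}$. This set is compact in $X_r$, so there is $b>0$ such that $\|G(u)-G(v)\|<2b$ implies $\|u-v\|_r\le\delta$ on $\mathcal B$. Take a finite $\mathcal M\subset\mathcal B$ whose image is a $b$-net of $G(\mathcal B)$, and let $m_0$ minimize $\|G(m)\|^2-2\langle\hat y,G(m)\rangle$ over $\mathcal M$. With probability tending to one, $2\eps|\langle\hat\eta,G(m)\rangle|\le b^2$ on $\mathcal M$, and then $\|G(m_0)-G(\true)\|^2\le3b^2$. By a union bound over $\mathcal M$, the error bounds of Theorem \ref{thm_rate} hold with probability tending to one. The size of $\mathcal M$ is independent of $\eps$, though it may be very large. \hfill$\diamondsuit$
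\end{remark}

\subsection{Auxiliary Estimates}

Prior draws do not belong to $X_s$, so we weaken that norm above frequency $k$:
\[
\|x\|_*^2=\|P_kx\|_s^2+k^{2(s-r)}\|Q_kx\|_r^2 .
\]
Then $\|x\|_r\le\|x\|_*\le\|x\|_s$, and
\begin{equation}\label{eq:tail}
\|Q_lx\|_t\le l^{t-s}\|x\|_*\qquad(1\le l\le k,\ t\le r).
\end{equation}
At time $\tau\in[1,T]$ we measure errors in the norm
\[
\tn{x}_\tau=\ell^{s+p}\|x\|_{-p}+\ell^{s-r}\|x\|_r,\qquad\ell=\ell(\tau):=\tau^{\frac{\mu}{2s+2p}}\in[1,k].
\]
The definition of $\theta$ gives
\begin{equation}\label{eq:exponents}
\ell^{r+\frac12-2s-p}=\tau^{-\frac{1+\theta}2},\qquad\ell^{s+p}\le\sqrt\tau,\qquad\ell^{r-s}\le\tau^{-\frac\theta2}.
\end{equation}
Assumptions \ref{assp_main} and \ref{assp_ens} are in force in the next four lemmas.

\begin{lem}[Stability]\label{lemma_stab}
For $x\in X_r$ and $1\le\tau\le T$ we have $\tn{x}_\tau\lesssim\|x\|_*+\sqrt\tau\|Ax\|$.
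\end{lem}

\begin{lem}[Initial ensemble]\label{lemma_init}
With probability at least $1-Ce^{-\sqrt k}$:
\begin{description}
\item[(a)] $\|Z_0w\|_*\lesssim|w|$ for all $w\in\R^J$;
\item[(b)] every $x\in X_r$ splits as $x=\rho+Z_0w$ with $P_k\rho=0$ and $|w|+\|\rho\|_*\lesssim\|x\|_*$;
\item[(c)] $\|z_0^j\|_*\lesssim1$ and $\|z_0^j\|_r\lesssim k^{-1/4}$ for $1\le j\le J$;
\item[(d)] $\sum_j\|Q_lZ_0f_j\|_{-p}^2\lesssim l^{1-2s-2p}$ for $1\le l\le k$.
\end{description}
\end{lem}

\begin{lem}[Fresh noise]\label{lemma_fresh}
Let $\zeta_n=(kh_n)^{-1/2}\eta'_n$, where $\eta'_n$ is either $\eta_n$ from Data Model $1$ or $\xi_n^j$ for a fixed $j$. With probability at least $1-e^{-2\sqrt k}$,
\[
k|M_n[\zeta]|^2\le2\sum_{i\le n}h_i\|B_i\|_\HS^2+8\sqrt k\qquad\text{for all }n\le N.
\]
\end{lem}

\begin{lem}[Repeated noise]\label{lemma_repeated}
Fix $\Lambda\ge1$ and an initial ensemble as in Lemma \ref{lemma_init}. Let $D_\tau=\{x:\tn{x}_\tau\le\Lambda,\ \|x\|_r\le\frac13\}$. With probability at least $1-Ce^{-\sqrt k}$, for all $\tau\in[1,T]$,
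\begin{align*}
|(I+\tau Z_0^*A^*AZ_0)^{-1/2}Z_0^*A^*\eta|&\lesssim\sqrt{k/\tau},\\
\sup_{z,x\in D_\tau}|\langle F(z,x),\eta\rangle|&\lesssim\Lambda^2\ell(\tau)^{r-2s-p}\sqrt{\ell(T)} .
\end{align*}
The implied constants do not depend on $\Lambda$.
\end{lem}

Lemma \ref{lemma_init} adapts a familiar argument on random subspaces; compare \cite{HKNPU}, and see \cite{AGSA} for the role of the effective dimension in a single ensemble update. The supermartingale behind Lemma \ref{lemma_fresh} is the self-normalized one of \cite{APS}.

\subsection{Proof of Theorem \ref{thm_rate}}

We choose a constant $\Lambda\ge2$, then $\nu\in(0,1)$ such that $\Lambda^2\nu$ is sufficiently small, and finally $\eps_0$. Implied constants in this proof do not depend on $\Lambda$ or $\nu$. Set
\[
\delta=\nu^{4/\theta},\qquad\beta_n=\min\{1,\nu\tau_n^{\theta/8}\},\qquad\ell_n=\ell(\tau_n).
\]
Note that $\beta_n\ge\nu$ and $\beta_n\ge\min\{1,\delta\sqrt{\tau_n}\}$. We work on the intersection of the events of Lemmas \ref{lemma_PO}, \ref{lemma_init}, \ref{lemma_fresh} and \ref{lemma_repeated}, as far as they apply. Lemma \ref{lemma_fresh} is used at most $J+1$ times, so this intersection has probability at least $1-Ce^{-\sqrt k}$. For small $\eps$ we have $\|z_0^j\|_r\le\delta$ and $\|z_0^j\|_*\lesssim1$ for all $0\le j\le J$.

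We prove by induction that
\begin{equation}\label{eq:induction}
\max_{0\le j\le J}\tn{z_n^j}_{\tau_n}\le\Lambda\beta_n .
\end{equation}
For $n=0$ the left side is at most $2\delta\le\Lambda\nu$. Suppose that \eqref{eq:induction} holds at all indices $i<n$. By \eqref{eq:exponents}, $\|z_i^j\|_r\le\Lambda\nu\le\frac13$ for $i<n$. Hence the particles lie in $U$ and step $n$ is defined. By \eqref{eq:rem},
\begin{equation}\label{eq:g}
\|g^j_{i+1}\|\lesssim\Lambda^2\beta_i^2\ell_i^{r-2s-p}\le\Lambda^2\beta_i^2\tau_i^{-\frac{1+\theta}2}\qquad(i<n).
\end{equation}

{\em Step 1: the covariance.} By Lemma \ref{lemma_init} (a) there is a constant $C_1\ge4$ with $2\|AZ_0\|\le C_1$. We claim that
\begin{equation}\label{eq:AZ}
\|AZ_i\|\le C_1\tau_i^{-1/2}\qquad(i\le n).
\end{equation}
This holds whenever $t_i\le1$, since $\|U_i\|\le2$. If it holds at an index $i$, then Lemmas \ref{lemma_stab} and \ref{lemma_init} (a) give
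\begin{equation}\label{eq:Zw}
\tn{Z_iw}_{\tau_i}\lesssim|w| .
\end{equation}
The operator $P_{\ell_i}Z_i$ has rank at most $\ell_i$, and $Q_{\ell_i}Z_i=Q_{\ell_i}Z_0U_i$. So \eqref{eq:Zw} and Lemma \ref{lemma_init} (d) yield $\sum_j\|Z_if_j\|_{-p}^2\lesssim\ell_i^{1-2s-2p}$. Centring does not increase a sum of squares. Thus for $i<n$, \eqref{eq:E} and \eqref{eq:rem} give
\begin{equation}\label{eq:Ebound}
\|E_{i+1}\|_\HS\lesssim\Lambda\beta_i\ell_i^{r-s}\Bigl(\sum_j\|Z_if_j\|^2_{-p}\Bigr)^{1/2}\lesssim\Lambda\beta_i\tau_i^{-\frac{1+\theta}2}.
\end{equation}
Now let $n'\le n$, and suppose \eqref{eq:AZ} is known for all $i<n'$. By \eqref{eq:Ebound} and \eqref{eq:sums},
\begin{equation}\label{eq:Esum}
\sum_{i\le n'}h_i\|E_i\|^2\le C\Lambda^2\nu^2\le\tfrac14 .
\end{equation}
Then \eqref{eq:collapse} gives $\sqrt{t_{n'}}\|AZ_{n'}\|\le4$. This proves \eqref{eq:AZ}, and with it \eqref{eq:Zw}--\eqref{eq:Esum}.

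Next take $l=\tau_i^{1/(2s+2p)}\le k$. By \eqref{eq:tail} and \eqref{eq:AZ}, $AP_lZ_i$ has norm $\lesssim\tau_i^{-1/2}$, and its rank is at most $l$. By Lemma \ref{lemma_init} (d), $\|AQ_lZ_i\|_\HS^2\lesssim l/\tau_i$. Also $\|E_{i+1}\|_\HS\lesssim\Lambda\nu\tau_i^{-1/2}$. Therefore
\begin{equation}\label{eq:B}
\|B_{i+1}\|\lesssim\tau_i^{-1/2},\qquad\|B_{i+1}\|_\HS^2\lesssim\tau_i^{-1+\frac1{2s+2p}}\qquad(i<n).
\end{equation}

{\em Step 2: the noise.} Let $i\le n$. For each fresh noise, Lemma \ref{lemma_fresh}, \eqref{eq:B} and $k\ge T^{1/(2s+2p)}$ give
\[
|M_i|^2\lesssim k^{-1}\tau_i^{\frac1{2s+2p}}+k^{-1/2}\lesssim(\tau_i/T)^{2c},\qquad c:=\tfrac1{8(s+p)}<\tfrac12 .
\]
Consider now the constant sequence $\eps\eta$ of Data Model $2$. By \eqref{eq:AZ} we have $\|(I+\tau_iZ_0^*A^*AZ_0)^{1/2}U_i\|\lesssim1$, so Lemma \ref{lemma_repeated} gives $|Z_i^*A^*\eta|\lesssim\sqrt{k/\tau_i}$. By \eqref{eq:E}, $|E_i^*\eta|\le\sqrt{2k}\max_j|\langle F_i^j,\eta\rangle|$, and all the $z^j_{i-1}$ lie in $D_{\tau_{i-1}}$. We use Lemma \ref{lemma_repeated}, the identity $\eps\sqrt k=T^{-1/2}$, and \eqref{eq:sums} with $a=\mu\frac{2s+p-r}{2s+2p}<1$. This gives
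\begin{equation}\label{eq:Eeta}
\eps\sum_{i\le n}h_i|E_i^*\eta|\lesssim\Lambda^2T^{1/2}\ell(T)^{r+\frac12-2s-p}=\Lambda^2T^{-\theta/2}.
\end{equation}
Hence
\[
|M_i[\eps\eta]|\le2\eps\sum_{i'\le i}h_{i'}|B_{i'}^*\eta|\lesssim(\tau_i/T)^{1/2}+\Lambda^2T^{-\theta/2}.
\]
Choose $\eps_0$ so that $T^{-c}\le\delta$ and $\Lambda^2T^{-\theta/2}\le\nu$. Then $(\tau_i/T)^c\le\min\{1,\delta\sqrt{\tau_i}\}\le\beta_i$. Since $M_i[\zeta]$ is linear in $\zeta$, in all cases
\begin{equation}\label{eq:M}
|M_i[\zeta^j]|\lesssim\beta_i\le\beta_n\qquad(i\le n,\ 0\le j\le J).
\end{equation}

{\em Step 3: the error.} Fix $j$ and a splitting $z_0^j=\rho+Z_0w_0$, and let $W=\max_{i\le n}|w_i|$. Insert \eqref{eq:g}, \eqref{eq:Ebound}, \eqref{eq:B} and \eqref{eq:M} into \eqref{eq:wbound}. Using $\beta_i\le\nu\tau_i^{\theta/8}$ and \eqref{eq:sums}, we find
\[
W\lesssim|w_0|+\beta_n+\sqrt{\tau_n}\|A\rho\|+\Lambda^2\nu^2+\Lambda\nu W .
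\]
The last term is absorbed by the left side, and $\Lambda^2\nu^2\le\nu\le\beta_n$. By \eqref{eq:split} and \eqref{eq:Zw},
\begin{equation}\label{eq:final}
W+\tn{z_n^j}_{\tau_n}\lesssim\tn{\rho}_{\tau_n}+\sqrt{\tau_n}\|A\rho\|+|w_0|+\beta_n .
\end{equation}
We apply this to two splittings. For $\rho=z_0^j$ and $w_0=0$, the right side is $\lesssim\delta\sqrt{\tau_n}+\beta_n$ by \eqref{eq:exponents}. For the splitting of Lemma \ref{lemma_init} (b), \eqref{eq:tail} gives $\|A\rho\|\lesssim T^{-1/2}$, and the right side is $\lesssim1$ by Lemma \ref{lemma_stab}. The smaller of the two bounds gives $\tn{z_n^j}_{\tau_n}\le C_2\beta_n$, with $C_2$ independent of $\Lambda$. The choice $\Lambda=\max\{2,C_2\}$ closes the induction.

At $n=N$ the second splitting has $W\lesssim1$. By Lemma \ref{lemma_init} (a) and \eqref{eq:AZ},
\begin{equation}\label{eq:end}
\|z_N^j\|_*+\sqrt T\|Az_N^j\|\lesssim1\qquad(0\le j\le J).
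\end{equation}
Let $z=m_N-\true$ or $z=u_N^j-\true=z_N^0+\omega z_N^j$. Then $\tn{z}_T\lesssim1$, and $\|Az\|+\|\Rem(z)\|\lesssim T^{-1/2}\asymp k^{-s-p}$. This is the first bound of the theorem. Since $\ell(T)\asymp k^\mu$, the second follows by interpolation between $X_{-p}$ and $X_r$. \hfill$\Box$

\section{Asymptotic Analysis of the Ensemble Spread}\label{se_UQ}

Practitioners report the spread of the final ensemble as an error bar. For nonlinear $G$ and fixed noise this has no general Bayesian justification \cite{ESS}. We show that it is correct in the small noise limit, even when $J=8k$.

The operator $A$ extends continuously to $X_{-p}$. Consider a functional
\begin{equation}\label{eq:psi}
\psi(x)=\langle\varphi,Ax\rangle,\qquad\varphi=A\chi\ne0,\qquad\chi\in X_t,\quad\tfrac12-p<t\le s .
\end{equation}
Thus $\chi$ solves the information equation $A^*A\chi=\psi$, as in the Bernstein--von Mises theory for exact posteriors \cite{MNP}. The Cram\'er--Rao bound for estimating $\psi(\true)$ is $\eps^2\sup_x\psi(x)^2/\|Ax\|^2=\eps^2\|\varphi\|^2$. Let
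\[
V_N=\frac1{J-1}\sum_{j=1}^J\psi(u_N^j-m_N)^2 .
\]

\begin{thm}\label{thm_UQ}
In the setting of Theorem \ref{thm_rate}, fix $\true$ and $m_0$, and let $\sigma=k^{-1/2}$. Assume $\theta>\frac1{2s+2p}$, which for $\mu=1$ means $s>r+1$. For {\rm(PO)} assume also that $J/(kN)^2\to\infty$. Then, under either data model, as $\eps\to0$,
\[
\eps^{-1}\psi(m_N-\true)\to\N(0,\|\varphi\|^2)\ \text{in law},\qquad\eps^{-2}V_N\to\|\varphi\|^2\ \text{in probability}.
\]
Hence $\psi(m_N-\true)/\sqrt{V_N}\to\N(0,1)$ in law.
\end{thm}

The usual normal confidence interval computed from the ensemble therefore has asymptotically exact coverage and the efficient length. Computing it requires neither $A$ nor $\chi$.

\section{Illustrations From Elliptic Equations}\label{se_PDE}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded smooth domain and $X=L^2(\Omega)$. Let $\{e_i\}$ be the Dirichlet or Neumann eigenfunctions of the Laplacian. By Weyl's law and elliptic regularity, $X_{n/d}$ is a closed subspace of $H^n(\Omega)$ for integers $n\ge0$. We write $\bar s=sd$ for the Sobolev smoothness of $\true$. Solutions are observed in $L^2(\Omega)$. We check the bounds in Assumption \ref{assp_main} through the adjoint $G'(u)^*:Y\to X_p$.

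\subsection{Groundwater Flow}

Let $\mathcal L_u=-\nabla\cdot(e^u\nabla)$, and let the pressure $v$ solve $\mathcal L_uv=f$ in $\Omega$ and $v=g$ on $\partial\Omega$, with $f,g$ smooth. For $G(u)=v$, and with zero boundary values understood in $\mathcal L_u^{-1}$,
\[
G'(u)x=\mathcal L_u^{-1}\nabla\cdot(xe^u\nabla v),\qquad G'(u)^*y=-e^u\nabla v\cdot\nabla\mathcal L_u^{-1}y .
\]
Use the Neumann basis, so that $X_{1/d}=H^1$. We have $H^3\subset C^{1,1/2}(\bar\Omega)$. By the Schauder and $H^2$ estimates, the maps $u\mapsto e^u\nabla v\in C^1(\bar\Omega)$ and $u\mapsto\mathcal L_u^{-1}\in\mathcal L(L^2,H^2)$ are bounded and Lipschitz on bounded subsets of $H^3$. So item (i) holds with $p=1/d$, $r=3/d$ and any $R$. The same is true for finitely many experiments.

{\em Three experiments in the plane.} Let $\Omega\subset\R^2$ be convex and $G(u)=(v_1,v_2,v_3)$. For $v_1$ and $v_2$ take $f=0$, with the two coordinate functions as boundary data. For $v_3$ take $f=1$ and $g=0$. The gradients $\nabla v_1,\nabla v_2$ are linearly independent at every point of $\Omega$ \cite{BMN}. They are also independent on $\partial\Omega$. Indeed, the tangential derivative of a nontrivial combination vanishes only at its extrema, and there Hopf's lemma applies. By compactness, the determinant is bounded away from zero uniformly over $\|u\|_s\le R$.

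Given $\phi\in H^1$, let $b_3$ be a fixed test function of integral one, multiplied by $\int\phi$. Then $\phi-e^u\nabla v_3\cdot\nabla b_3$ belongs to $H^1$ and has mean zero. By $H^2$ regularity for the Stokes system \cite[Ch.~I, \S2]{Temam}, it is the divergence of a field in $(H^2\cap H_0^1)^2$ of norm $\lesssim\|\phi\|_{H^1}$. Write this field as $b_1e^u\nabla v_1+b_2e^u\nabla v_2$. Since $H^2$ is an algebra, $b_1,b_2\in H^2\cap H_0^1$ with the same bound. The fields $e^u\nabla v_1$ and $e^u\nabla v_2$ are divergence free, so
\[
\phi=\sum_{i=1}^3e^u\nabla v_i\cdot\nabla b_i=G'(u)^*y,\qquad y_i=-\mathcal L_ub_i,\qquad\|y\|\lesssim\|\phi\|_{H^1}.
\]
By duality, item (ii) holds with $\mu=1$.

\begin{corollary}
For this problem and every $\bar s>4$, both filters, run as in Theorem \ref{thm_rate}, recover the log-permeability in $L^2(\Omega)$ at the minimax rate $\eps^{\bar s/(\bar s+2)}$.
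\end{corollary}

{\em One experiment.} Let $d\in\{2,3\}$, $g=0$ and $f>0$ on $\bar\Omega$, and let $\bar s\ge8$ be an integer. We use the classical energy estimate for the transport operator; compare \cite{NGW}. The outward normal derivative of $v$ is nonpositive, so integration by parts gives
\[
\int_\Omega x\,\nabla\cdot(xe^u\nabla v)\le-\frac12\int_\Omega fx^2 .
\]
Hence $\|x\|\lesssim\|Ax\|_{H^2}$. Elliptic regularity gives $\|Ax\|_{H^{\bar s+1}}\lesssim\|x\|_{s}$, and interpolation yields
\begin{equation}\label{eq:darcy}
\|x\|\lesssim\|Ax\|^\mu\|x\|_s^{1-\mu},\qquad\mu=\frac{\bar s-1}{\bar s+1}.
\end{equation}
Item (iii) reads $(\bar s-1)(2\bar s-2-d/2)>(\bar s+1)^2$, which holds. Thus Theorem \ref{thm_rate} applies. Applying \eqref{eq:darcy} to $P_kz_N^0$, and using \eqref{eq:end} and \eqref{eq:tail}, we obtain
\[
\|G(m_N)-G(\true)\|\lesssim\eps^{\frac{2\bar s+2}{2\bar s+2+d}},\qquad\|m_N-\true\|\lesssim\eps^{\frac{2\bar s-2}{2\bar s+2+d}} .
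\]
These are the rates proved in \cite{NGW} for a global minimizer of the nonconvex Tikhonov functional, and in \cite{W2026}. We do not claim that the second is minimax.

\subsection{The Schr\"odinger Equation}

Let $\mathcal L_u=-\triangle+e^u$, and let $G(u)=v$ solve $\mathcal L_uv=0$ with smooth positive boundary data. With $q_u=e^uv$ we have $G'(u)^*y=-q_u\mathcal L_u^{-1}y$. Use the Dirichlet basis, so that $X_{2/d}=H^2\cap H_0^1$. On bounded subsets of $H^2$, the maps $u\mapsto q_u\in H^2$ and $u\mapsto\mathcal L_u^{-1}\in\mathcal L(L^2,X_{2/d})$ are bounded and Lipschitz, and $q_u$ is bounded away from zero by the comparison principle. Hence $G'(u)^*$ is an isomorphism of $L^2$ onto $X_{2/d}$, and items (i) and (ii) hold with $p=r=2/d$ and $\mu=1$.

If $\bar s\ge4$ and $\phi\in C_c^\infty(\Omega)$, then $\chi=q_{\true}^{-1}\mathcal L_{\true}^2(\phi/q_{\true})$ belongs to $L^2$ and $A^*A\chi=\phi$. Since $p>\frac12$, \eqref{eq:psi} holds with $t=0$.

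\begin{corollary}
For $\bar s>2+d/2$, both filters, run as in Theorem \ref{thm_rate}, attain the minimax rate $\eps^{2\bar s/(2\bar s+4+d)}$ in $L^2(\Omega)$. For $\bar s>2+d$, Theorem \ref{thm_UQ} applies to $\psi(u)=\int_\Omega\phi u$ for every nonzero $\phi\in C_c^\infty(\Omega)$.
\end{corollary}

\section{Conclusions}

\begin{itemize}
\item Under a link condition, the minimax property of the Kalman filter for the artificial dynamics extends to nonlinear forward maps and finite random ensembles, for both data models. The initial spread and the stopping time supply all the regularization that is needed.
\item For the square root filter, an ensemble proportional to the number of resolvable modes gives the optimal rate, and also exact error bars for smooth functionals.
\item The results are local in the initial mean, with a radius independent of the noise, and the tuning uses the smoothness $s$. For perturbed observations we need a truncated prior and a larger ensemble, and we have not shown that either is necessary. Problems with only logarithmic stability, such as electrical impedance tomography, are not covered.
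\end{itemize}

\appendix
\section*{Appendix}

We use two standard consequences of the Chevet--Gordon inequalities and Gaussian concentration \cite{DS}. Let $\Gamma$ be a matrix with $a$ rows, $b$ columns and independent standard normal entries, and let $t>0$.
\begin{description}
\item[(G1)] If $D\ge0$ is trace class, with $a=\infty$ allowed, then $\|D^{1/2}\Gamma\|\le\sqrt{{\rm tr}D}+\sqrt{\|D\|}(\sqrt b+t)$ with probability at least $1-e^{-t^2/2}$.
\item[(G2)] If $b\le a<\infty$, all singular values of $\Gamma$ lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
\end{description}
Centring $J$ independent standard normal variables gives a standard normal vector in the $(J-1)$-dimensional space orthogonal to the constants.

\medskip
{\it Proof of Lemma \ref{lemma_PO}.}
Condition on the first $n-1$ steps and on $y_n$. Write $Z=Z_{n-1}$ and drop the other indices $n$. Let $\Xi f_j=(J-1)^{-1/2}(\xi^j-\bar\xi)$ and $H=\sqrt hBS$. Subtracting the mean in (PO) gives
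\[
Z_n=Z-KB+h^{-1/2}K\Xi=ZSO',\qquad O':=S+H^*\Xi .
\]
The range of $Z$ lies in that of $Z_0$, hence in $P_kX$. So the range $V$ of $(ZS)^*$ has dimension at most $k$. For $v\in V$ we have $|Sv|^2+\|Hv\|^2=|v|^2$ and
\[
|O'^*v|^2=|Sv|^2+2\langle Sv,\Xi^*Hv\rangle+|\Xi^*Hv|^2 .
\]
The spaces $HV$ and $SV$ have dimension at most $k$ and are independent of $\Xi$. Take $t=\sqrt{2k}$. By (G2), the restriction of $\Xi^*$ to $HV$ has singular values $1+O(\sqrt{k/J})$. By (G1), this restriction followed by the projection onto $SV$ has norm $O(\sqrt{k/J})$. Hence, with probability at least $1-3e^{-k}$,
\[
e^{-\kappa}|v|\le|O'^*v|\le e^\kappa|v|\qquad(v\in V).
\]
Define $O_n^*$ to equal $O'^*$ on $V$, and to map $V^\perp$ isometrically onto $(O'^*V)^\perp$. Then $ZSO_n=ZSO'$, and $O_n$ has the stated singular values. A union bound over $n\le N\le e^{\sqrt k/2}$ completes the proof. \hfill$\Box$

\medskip
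{\it Proof of Lemma \ref{lemma_stab}.}
Normalize so that $\|x\|_*+\sqrt\tau\|Ax\|=1$. By \eqref{eq:tail}, $\|Q_kx\|_{-p}\le k^{-s-p}\le\tau^{-1/2}$, and so $\|AP_kx\|\lesssim\tau^{-1/2}$. Since $\|P_kx\|_s\le1$, item (ii) gives $\|P_kx\|_{-p}\lesssim\tau^{-\mu/2}$. Thus $\|x\|_{-p}\lesssim\tau^{-\mu/2}=\ell^{-s-p}$. Finally
\[
\|x\|_r\le\ell^{r+p}\|x\|_{-p}+\|Q_\ell x\|_r\lesssim\ell^{r-s}.
\]
\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{lemma_init}.}
In coordinates orthonormal for $\|\cdot\|_*$, the covariance $D$ of $\xi_0^j$ is diagonal. Its entries are $\asymp1$ for $i\le k$, and $\lesssim(k/i)^{2(s-r)}$ for $i>k$, with or without truncation. So $\|D\|\lesssim1$, and ${\rm tr}D\lesssim k$ because $s>r+\frac12$. In these coordinates $Z_0$ vanishes on the constants and equals $(J-1)^{-1/2}D^{1/2}\Gamma$ on their orthogonal complement, where $\Gamma$ has $J-1\ge7k$ columns.

Part (a) follows from (G1) with $t=\sqrt k$. By (G2) with $t=\sqrt k$, the first $k$ rows of $\Gamma$ have least singular value at least $(1-2/\sqrt7)\sqrt{J-1}$. Hence $P_kZ_0w=P_kx$ has a solution with $|w|\lesssim\|x\|_*$. Together with (a) this gives (b).

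Apply (G1) with $b=1$ and $t=2k^{1/4}$ to each $\xi_0^j$, in the norms $\|\cdot\|_*$ and $\|\cdot\|_r$. This gives $\|\xi_0^j\|_*\lesssim\sqrt k$ and $\|\xi_0^j\|_r\lesssim k^{1/4}$ for all $j$, outside an event of probability $2Je^{-2\sqrt k}$. Since $z_0^j=(\xi_0^j-\bar\xi_0)/\sqrt k$, part (c) follows.

For $i\le k$, part (a) gives $\sum_j\langle Z_0f_j,e_i\rangle^2\lesssim i^{-2s}$. So the modes $l<i\le k$ contribute $\lesssim l^{1-2s-2p}$ to the sum in (d). By (c) and \eqref{eq:tail}, the modes $i>k$ contribute $\frac k{J-1}\sum_j\|Q_kz_0^j\|_{-p}^2\lesssim k^{1-2s-2p}$. \hfill$\Box$

\medskip
{\it Proof of Lemma \ref{lemma_fresh}.}
Let $\mathcal F_n$ be generated by the initial ensemble and all noises up to step $n$. Under Data Model $2$, include $\eta$ in $\mathcal F_0$. Then $B_n$ and $S_n$ are $\mathcal F_{n-1}$-measurable. Given $\mathcal F_{n-1}$, the vector $\sqrt kO_nM_n$ is Gaussian with mean $\sqrt kS_nM_{n-1}$ and covariance $h_nS_nB_n^*B_nS_n=I-S_n^2$. A Gaussian integral in an eigenbasis of $S_n$ gives
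\[
\E\bigl[e^{k|O_nM_n|^2/2}\,\big|\,\mathcal F_{n-1}\bigr]=e^{k|M_{n-1}|^2/2}/\det S_n .
\]
Let $b_n=e^{-2n\kappa}\in[\frac12,1]$, so that $b_n|M_n|^2\le b_{n-1}|O_nM_n|^2$. By Jensen's inequality for the power $b_{n-1}$, and because $\det S_n\le1$, the process
\[
e^{b_nk|M_n|^2/2}\prod_{i\le n}\det S_i
\]
is a nonnegative supermartingale started at $1$. It stays below $e^{2\sqrt k}$ with probability at least $1-e^{-2\sqrt k}$. Now take logarithms and use $-2\log\det S_i\le h_i\|B_i\|_\HS^2$. \hfill$\Box$

\medskip
{\it Proof of Lemma \ref{lemma_repeated}.}
Both left sides decrease in $\tau$, so it suffices to treat the $O(\log k)$ dyadic values of $\tau$. Let $\varsigma_1\ge\varsigma_2\ge\dots$ be the singular values of $AZ_0$. The first vector is centred Gaussian, and its covariance has eigenvalues $\varsigma_i^2/(1+\tau\varsigma_i^2)\le1/\tau$. By Lemma \ref{lemma_init} (d), its trace is at most $k/\tau+\|AQ_kZ_0\|_\HS^2\lesssim k/\tau$. Apply (G1) with $b=1$ and $t=\sqrt k$.

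For the second bound, the derivatives of $F$ in $z$ and $x$ are
\[
\omega^{-1}\bigl(G'(\true+z+\omega x)-G'(\true+z)\bigr)\qquad\text{and}\qquad G'(\true+z+\omega x)-A .
\]
By item (i), $F$ is Lipschitz on the convex set $D_\tau\times D_\tau$ for the norm $\|\cdot\|_{-p}$, with constant $2L\Lambda\ell^{r-s}$. Also $F(0,0)=0$. So its image lies in a ball about zero of radius $\lesssim\varrho:=\Lambda^2\ell^{r-2s-p}$.

The unit ball of $X_r$ has metric entropy $\lesssim t^{-1/(r+p)}$ in $X_{-p}$ at scale $t$, and $D_\tau$ lies in the ball of radius $\Lambda\ell^{r-s}$ of $X_r$. Hence the image of $F$ has entropy $\lesssim\ell\,t^{-1/(r+p)}$ in $Y$ at scale $t\varrho$. Since $r+p>\frac12$, Dudley's entropy integral bounds the expected supremum by $C\varrho\sqrt\ell$. By the Borell--Sudakov--Tsirelson inequality, the supremum is $\lesssim\varrho(\sqrt\ell+k^{1/4})$ with probability at least $1-e^{-2\sqrt k}$; see \cite[Ch.~2]{GN} for both results. Finally $\ell\le\ell(T)$, and $\sqrt k\lesssim\ell(T)$ because $\mu>\frac12$. \hfill$\Box$

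\medskip
{\it Proof of Proposition \ref{prop_lower}.}
(a) For small $b>0$ and large $k$, the points $m_0+bk^{-s-1/2}\sum_{k<i\le2k}\pm e_i$ are admissible. By the Varshamov--Gilbert lemma, at least $2^{k/8}$ of them are at mutual distance $\gtrsim bk^{-s}$. In both data models the Kullback--Leibler divergences are $\|G(u)-G(v)\|^2/(2\eps^2)\le2L^2b^2k$. For small $b$, Fano's inequality gives the claim.

(b) Let $n=4q$, let $H$ be the span of $e_{n+1},\dots,e_{2n}$, and fix a unit vector $z\in H$. Define $De_i=i^{-p}e_i$. Let $O$ be Haar orthogonal on $H$ and the identity on $H^\perp$, and put
\[
G=OD,\qquad\true=bD^{-1}O^*z,\qquad b=R(2n)^{-s-p}.
\]
The norm bounds on $\true$ hold, and the data $bz$ are deterministic. By Gram--Schmidt we may assume that the method learns $Oa_1,\dots,Oa_q$ for adaptively chosen orthonormal $a_i\in H$. Given the past, each answer is uniform on the unit sphere of $H$ orthogonal to the earlier answers. Their span $W$ is therefore uniformly distributed, and $\E\|P_Wz\|^2=\frac14$. Thus $\|P_{W^\perp}z\|^2\ge\frac12$ with probability at least $\frac12$.

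Given the whole history, $O^*P_Wz$ is known and $O^*P_{W^\perp}z$ has a symmetric law. On the preceding event, the error is therefore at least $bn^p/\sqrt2$ with conditional probability at least $\frac12$. Averaging over $O$ gives a fixed $O$ with the stated property. \hfill$\Box$

\medskip
{\it Proof of Theorem \ref{thm_UQ}.}
We work on the event in the proof of Theorem \ref{thm_rate}. Constants may now depend on $\Lambda$, $t$ and $\chi$. Put
\[
\Delta=k^{s-t}+T^{(1-\theta)/2}+N\kappa\sqrt T .
\]
The hypotheses on $t$, $\theta$ and $J$ say that each of the three terms is $o(\sqrt{T/k})$. Thus $\Delta=o(\eps T)$, and also $N\kappa\to0$.

{\em A test vector.} Split $P_k\chi=\rho'+Z_0c_0$ by Lemma \ref{lemma_init} (b), and put $\varphi'=AZ_0c_0$. Then $|c_0|\lesssim k^{s-t}$ and $\|\varphi-\varphi'\|\lesssim k^{-t-p}\le\Delta/\sqrt T$. Define $c_n=O_n^{-1}S_n^{-1}c_{n-1}$, so that $Z_nc_n=Z_0c_0$. Then
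\[
\varphi_n:=B_nc_{n-1}=\varphi'+E_nc_{n-1},\qquad|O_nc_n|^2=|c_{n-1}|^2+h_n\|\varphi_n\|^2 .
\]
So $|c_n|^2$ is within a factor $e^{\pm2N\kappa}$ of $|c_0|^2+\sum_{i\le n}h_i\|\varphi_i\|^2$. By \eqref{eq:Esum},
\[
\max_{i\le n}|c_i|\le e^{1/4}\Bigl(|c_0|+\sqrt{t_n}\|\varphi'\|+\tfrac12\max_{i\le n}|c_i|\Bigr).
\]
Hence $|c_n|\lesssim k^{s-t}+\sqrt{\tau_n}\lesssim\sqrt T$. With \eqref{eq:Ebound} and \eqref{eq:sums} this gives
\begin{equation}\label{eq:phin}
\sum_nh_n\bigl(\|E_nc_{n-1}\|^2+\|\varphi_n-\varphi\|^2\bigr)\lesssim\Delta^2,\qquad|c_N|^2=T(\|\varphi\|^2+o(1)).
\end{equation}

{\em The mean.} Let $w_n$ solve \eqref{eq:w} for $j=0$ and the splitting of Lemma \ref{lemma_init} (b). By \eqref{eq:final}, $|w_n|\lesssim1$. Put $a_N=w_N$, $a_{n-1}=S_nO_na_n$ and $b_n=a_n-w_n$. Then $|b_n|\lesssim1$ and $b_N=0$. Moreover
\begin{align*}
O_na_n&=S_n(a_{n-1}+h_nB_n^*B_na_{n-1}),\\
B_na_{n-1}+d_n&=Az_N^0+g_n^0+E_nb_{n-1}.
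\end{align*}
Subtract $O_nw_n$, given by \eqref{eq:w}, from the first line, and take the inner product with $O_nc_n=S_n^{-1}c_{n-1}$. This gives
\[
\langle O_nc_n,O_nb_n\rangle=\langle c_{n-1},b_{n-1}\rangle+h_n\langle\varphi_n,Az_N^0+g_n^0+E_nb_{n-1}-\zeta_n^0\rangle .
\]
The left side is $\langle c_n,b_n\rangle+O(\kappa\sqrt T)$. We also have $\|g_n^0+E_nb_{n-1}\|\lesssim\tau_{n-1}^{-(1+\theta)/2}$ and $\|Az_N^0\|\lesssim T^{-1/2}$. Sum over $n$ and write $\varphi_n=\varphi+(\varphi_n-\varphi)$ in the terms without noise. By \eqref{eq:sums}, \eqref{eq:phin} and the Cauchy--Schwarz inequality,
\[
T\psi(z_N^0)=\sum_nh_n\langle\varphi_n,\zeta_n^0\rangle+O(\Delta).
\]
The sum on the right equals
\[
\eps T\langle\varphi',\hat\eta\rangle+\sum_nh_n\langle E_nc_{n-1},y_n-G(\true)\rangle+\sum_n\sqrt{h_n/k}\,\langle\varphi_n,\bar\xi_n\rangle,
\]
where the last term occurs only for (PO).

Since $\varphi'$ is independent of $\hat\eta$, we have $\langle\varphi'-\varphi,\hat\eta\rangle\to0$ in probability. Under Data Model $2$, the second term is $O(T^{(1-\theta)/2})$ by \eqref{eq:Eeta}. Under Data Model $1$ it is a martingale, whose predictable quadratic variation is $\lesssim\Delta^2/k$ on our event by \eqref{eq:phin}. The third term is a martingale whose predictable quadratic variation is $\lesssim T/(kJ)$ on our event. Stop each martingale just before its bound is exceeded and apply Chebyshev's inequality. Both terms are then $o(\eps T)$ in probability. Therefore $\eps^{-1}\psi(z_N^0)-\langle\varphi,\hat\eta\rangle\to0$ in probability, which proves the first limit.

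{\em The variance.} Since $\sigma^2=\eps^2T$, we have $\eps^{-2}V_N=T|Z_N^*A^*\varphi|^2$. By \eqref{eq:phin},
\[
T|Z_N^*A^*\varphi|^2\ge T\,\frac{\langle\varphi,AZ_Nc_N\rangle^2}{|c_N|^2}=T\,\frac{\langle\varphi,\varphi'\rangle^2}{|c_N|^2}=\|\varphi\|^2+o(1).
\]
For the reverse bound, let $n'$ be the first index with $t_{n'}\ge\sqrt T$. Then $t_{n'}\le2\sqrt T$, and $\sum_{i>n'}h_i\|E_i\|^2\lesssim T^{-\theta/2}$ by \eqref{eq:Ebound} and \eqref{eq:sums}. So \eqref{eq:collapse} gives $T\|AZ_N\|^2\le1+o(1)$, which proves the second limit. \hfill$\Box$

\end{document}
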